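# A short proof of the strong law for inverse probability weighted Fréchet means of functional outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the consistency theorem of Raykov, Luo, Strait and KhudaBukhsh for inverse probability weighted (IPW) Fréchet means of Sobolev-valued outcomes observed on a grid. Almost sure convergence comes from one Cauchy–Schwarz estimate: the squared error of a sample average has absolutely summable increments. The proof quotes no law of large numbers, scalar or vector-valued, and uses no barycentre theory, Wasserstein distances or interpolation error bounds.

For linear interpolants, the sample size and the grid size may also grow together at arbitrary rates. A counterexample shows that the uniform positivity assumption cannot be dropped.

## 1 Introduction

### 1.1 Background

When the response to a treatment is a curve, a natural causal target is the Fréchet mean of the potential outcome distribution. Kurisu et al. (2024) develop doubly robust estimators of such targets in totally bounded geodesic spaces, and Testa et al. (2025) obtain Gaussian limits for effect curves in the supremum norm. Raykov et al. (2025) consider outcomes in $W^{k,2}[0,1]$ that are recorded on a grid, interpolated, and weighted by an estimated propensity score. Their central consistency result, the "IPW Fréchet mean LLN" of their Section 3.2, states that the resulting Fréchet mean converges almost surely. This is the theorem we prove.

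Their argument treats the estimator as the barycentre of a random measure. It uses the existence and contraction theorems of Sturm (2003), a coupling, the Bramble–Hilbert lemma, Kolmogorov's strong law, and Wasserstein convergence of weighted empirical measures. A shorter route is to write the estimator as a weighted average and quote the Banach space strong law of Mourier (1953). That route leaves the convergence argument inside the citation, whose usual proof combines the scalar strong law with approximation by finite-valued random elements.

We keep the weighted average and replace both of those layers by one inequality, (4) below. Beyond the basic properties of Hilbert spaces and expectations, the proof needs only Cauchy–Schwarz, monotone convergence and Fatou's lemma.

The ingredients have classical origins. Reweighting goes back to Horvitz and Thompson (1952) and Rosenbaum and Rubin (1983). Comparing estimated weights with true weights is standard; see, for example, Colnet et al. (2021, Appendix B.2). The statement of Lemma 1 is a special case of Mourier's theorem. It also follows by Rajchman's method, which treats the subsequence of squares and then estimates the gaps (Chung, 1974, Theorem 5.1.2). The principle that slowly changing averages inherit almost sure convergence from second moment bounds appears in Davenport et al. (1963), Lyons (1988) and Walk (2005). Controlling a square through its increments by Cauchy–Schwarz is a discrete form of the device in Gallagher (1967). We claim no priority for these ideas. Our contribution is the reduction of the whole consistency theorem to this one estimate.

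### 1.2 Illustration

Suppose that daily symptom curves are collected from one patient after another, and let $A_n$ be the error of the average of the first $n$ curves. The expectation of $\|A_n\|^2$ has order $1/n$. This is not summable, so it does not by itself give almost sure convergence.

A new patient, however, moves the average by only about $1/n$, while the error has size about $1/\sqrt n$. The *squared* error therefore changes by about $n^{-3/2}$, which is summable. Hence the squared error converges, and its limit can only be zero. The dimension of the outcome space plays no part.

Section 2 lists the causal assumptions. Section 3 proves the theorem and gives two consequences, and Section 4 compares the proof with the alternatives. The appendices examine the hypotheses and are not used in the proof.

## 2 Causal Inference Preliminaries

Let $X\in\{0,1\}$ be a treatment, $V\in\mathcal V$ the baseline covariates, $Y^{(0)},Y^{(1)}$ the potential outcomes and $Y$ the observed outcome. The units $(X_i,V_i,Y_i)$, $i\ge1$, are independent copies of $(X,V,Y)$. Write $\pi(v)=\mathbb P(X=1\mid V=v)$, $\pi_1=\pi$ and $\pi_0=1-\pi$. An arm $x\in\{0,1\}$ is fixed throughout.

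**Assumption 1 (Consistency and ignorability).** $Y=Y^{(X)}$, and $Y^{(x)}$ is conditionally independent of $X$ given $V$.

**Assumption 2 (Positivity).** For some $\epsilon>0$, $\pi_x(V)\ge\epsilon$ almost surely.

Assumption 2 is the part concerning arm $x$ of the standing positivity assumption $\epsilon<\pi(V)<1-\epsilon$ of Raykov et al. (2025, Assumption 2). Their theorem recalls positivity in the shorter form $0<\pi_x(V)<1$. Appendix A shows that the standing assumption must be retained: the theorem fails for every law of $(X,V)$ that satisfies the shorter form but not Assumption 2.

## 3 Binary Treatment with Functional Outcomes

### 3.1 Notation and setup

Outcomes are Borel random elements of the separable Hilbert space $\mathcal F=W^{k,2}[0,1]$, $k\ge1$. We write $\|\cdot\|$ for its norm and $\phi(f,g)=\|f-g\|$ for its metric. The law of $Y^{(x)}$ is $\eta_x$. A *Fréchet mean* $F(\eta)$ of a law $\eta$ is a minimiser over $\mathcal F$ of $f\mapsto\int\|y-f\|^2\,d\eta(y)$.

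If $\mathbb E\|Z\|<\infty$, then $\mathbb EZ$ denotes the vector representing the bounded linear functional $f\mapsto\mathbb E\langle Z,f\rangle$. If $\mathbb E\|Z\|^2<\infty$, expanding the square gives

$$
\mathbb E\|Z-f\|^2=\mathbb E\|Z-\mathbb EZ\|^2+\|\mathbb EZ-f\|^2. \tag{1}
$$

Thus a law with finite second moment has exactly one Fréchet mean, namely its expectation.

**Balancing weights.** Put $\omega=\mathbf 1\{X=x\}/\pi_x(V)$, so that $\mathbb E[\omega\mid V]=1$, and let $\omega_i$ be its value for unit $i$. For Borel $g\ge0$, consistency and then ignorability give

$$
\mathbb E[\omega g(Y)]=\mathbb E[\omega g(Y^{(x)})]
=\mathbb E\Big[\mathbb E[\omega\mid V]\;\mathbb E[g(Y^{(x)})\mid V]\Big]
=\mathbb E\,g(Y^{(x)}). \tag{2}
$$

Taking positive and negative parts extends (2) to every $\eta_x$-integrable $g$.

### 3.2 Interpolation and consistency

For each $T$, the curves are recorded on a grid $0<u_1<\dots<u_T\le1$. Set $u_0=0$ and $u_{T+1}=1$. The grids become dense in $[0,1]$, meaning that $\max_{0\le j\le T}(u_{j+1}-u_j)\to0$ as $T\to\infty$ (see Appendix B).

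**Definition 1.** An *interpolant* assigns to the values $(f(u_1),\dots,f(u_T))$ an element $I_Tf\in\mathcal F$. It is *convergent* if $\|I_Tf-f\|\to0$ for every $f\in\mathcal F$. It need not be linear or continuous.

Let $\hat\pi_n$ be an estimator of $\pi$, and put $\hat\pi_{1,n}=\hat\pi_n$ and $\hat\pi_{0,n}=1-\hat\pi_n$. It may be fitted on the same units that it weights. The estimated weights and the IPW Fréchet mean are

$$
\hat\omega_{n,i}=\frac{\mathbf 1\{X_i=x\}}{\hat\pi_{x,n}(V_i)},
\qquad
\hat F_{x,n,T}=\arg\min_{f\in\mathcal F}\sum_{i=1}^n\hat\omega_{n,i}\,\|f-I_TY_i\|^2, \tag{3}
$$

where units outside arm $x$ receive weight zero.

**Lemma 1.** *Let $Z_1,Z_2,\dots$ be i.i.d. in a separable real Hilbert space, with $\mathbb E\|Z_1\|^2<\infty$. Then $A_n=n^{-1}\sum_{i\le n}Z_i$ converges to $\mathbb EZ_1$ almost surely.*

*Proof.* After centring, we may assume $\mathbb EZ_1=0$. Put $\sigma^2=\mathbb E\|Z_1\|^2$. Independence gives $\mathbb E\langle Z_i,Z_j\rangle=0$ for $i\ne j$. Since $A_{n+1}-A_n=(Z_{n+1}-A_n)/(n+1)$,

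$$
\mathbb E\|A_n\|^2=\frac{\sigma^2}{n},
\qquad
\mathbb E\|A_{n+1}-A_n\|^2=\frac{\sigma^2+\sigma^2/n}{(n+1)^2}\le\frac{\sigma^2}{n^2}.
$$

By Cauchy–Schwarz,

$$
\mathbb E\Big|\,\|A_{n+1}\|^2-\|A_n\|^2\Big|
=\mathbb E\big|\langle A_{n+1}-A_n,\;A_{n+1}+A_n\rangle\big|
\le\frac{\sigma}{n}\cdot\frac{2\sigma}{\sqrt n}. \tag{4}
$$

The right side is summable. By monotone convergence, the increments of $\|A_n\|^2$ are almost surely absolutely summable, so $\|A_n\|^2$ has an almost sure limit $L\ge0$. Fatou's lemma gives $\mathbb EL\le\lim_n\sigma^2/n=0$. ∎

**Theorem 2 (IPW Fréchet mean LLN; Raykov et al., 2025).** *Suppose that*

1. *Assumptions 1 and 2 hold;*
2. *$\mathbb E\,\phi^2(Y,y_0)<\infty$ for some $y_0\in\mathcal F$, or equivalently $\mathbb E\|Y\|^2<\infty$;*
3. *the interpolant is convergent;*
4. *$\delta_n:=\sup_{v\in\mathcal V}|\hat\pi_n(v)-\pi(v)|\to0$ almost surely.*

*Then $F(\eta_x)$ exists and is unique. Almost surely, the minimiser in (3) exists and is unique for all sufficiently large $n$ and every $T$, and*

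$$
\lim_{n\to\infty}\,\lim_{T\to\infty}\hat F_{x,n,T}=F(\eta_x)\qquad\text{in }W^{k,2}[0,1].
$$

*Proof.* **Step 1: the target.** Since $0\le\omega\le1/\epsilon$, identity (2) with $g=\|\cdot\|^2$ gives $\mathbb E\|Y^{(x)}\|^2<\infty$. By (1), the unique Fréchet mean of $\eta_x$ is $\mathbb EY^{(x)}$. Taking $g=1$ and $g=\langle\cdot,f\rangle$, $f\in\mathcal F$, in (2) gives

$$
\mathbb E\omega=1,\qquad \mathbb E[\omega Y]=F(\eta_x).
$$

**Step 2: the weighted sums.** Let $(G_i)$ be either the constant real sequence $1$ or the sequence $(Y_i)$. Both $\omega_iG_i$ and $\|G_i\|$ are i.i.d. and square integrable, so Lemma 1 applies to them. Once $\delta_n\le\epsilon/2$, we have $\hat\pi_{x,n}(V_i)\ge\epsilon/2$ for all $i\le n$, and hence $|\hat\omega_{n,i}-\omega_i|\le2\delta_n/\epsilon^2$. Therefore, almost surely,

$$
\Big\|\frac1n\sum_{i=1}^n\hat\omega_{n,i}G_i-\frac1n\sum_{i=1}^n\omega_iG_i\Big\|
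\le\frac{2\delta_n}{\epsilon^2}\cdot\frac1n\sum_{i=1}^n\|G_i\|\longrightarrow0.
$$

The second average on the left tends to $\mathbb E[\omega_1G_1]$. By Step 1, almost surely,

$$
\frac1n\sum_{i=1}^n\hat\omega_{n,i}\to1,
\qquad
\frac1n\sum_{i=1}^n\hat\omega_{n,i}Y_i\to F(\eta_x). \tag{5}
$$

**Step 3: the two limits.** By Step 2, almost surely the weights are nonnegative with positive sum for all large $n$. Apply (1) to the discrete law with masses proportional to $\hat\omega_{n,i}$ at the points $I_TY_i$. The unique minimiser in (3) is the weighted average, and

$$
\hat F_{x,n,T}=\frac{\sum_{i\le n}\hat\omega_{n,i}\,I_TY_i}{\sum_{i\le n}\hat\omega_{n,i}}
\;\xrightarrow[T\to\infty]{}\;
\hat F_{x,n}:=\frac{\sum_{i\le n}\hat\omega_{n,i}\,Y_i}{\sum_{i\le n}\hat\omega_{n,i}}
\;\xrightarrow[n\to\infty]{}\;F(\eta_x). \tag{6}
$$

The first limit is condition 3 applied to finitely many curves, and the second follows from (5). ∎

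### 3.3 Important special cases

#### 3.3.1 Dynamic treatment effects

Suppose that the hypotheses hold in both arms. Subtracting the two instances of (6) shows that $\hat F_{1,n,T}-\hat F_{0,n,T}$ converges almost surely, in the same iterated sense, to the effect curve $\Delta=F(\eta_1)-F(\eta_0)$. Its norm therefore converges to the dynamic average treatment effect $\varphi^{dATE}=\|\Delta\|$.

#### 3.3.2 Linear interpolants

When the interpolant is linear, the two limits can be taken together.

**Corollary 3.** *In Theorem 2, suppose also that $I_Tf$ is linear in the grid values. Then, almost surely, $\hat F_{x,n,T}\to F(\eta_x)$ as $\min(n,T)\to\infty$.*

*Proof.* Point evaluations are continuous on $\mathcal F$, so each $I_T$ is a bounded operator. By condition 3, $\sup_T\|I_Tf\|<\infty$ for every $f$. The uniform boundedness principle then gives $C:=\sup_T\|I_T\|<\infty$. By (6) and linearity, $\hat F_{x,n,T}=I_T\hat F_{x,n}$, so

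$$
\|\hat F_{x,n,T}-F(\eta_x)\|\le C\,\|\hat F_{x,n}-F(\eta_x)\|+\|I_TF(\eta_x)-F(\eta_x)\|.
$$

The first term depends only on $n$, the second only on $T$, and both tend to zero. ∎

## 4 Discussion

Each part of the original argument has a more elementary counterpart here.

| Task | Raykov et al. (2025) | This proof |
|---|---|---|
| Existence and uniqueness | Barycentres in spaces of nonpositive curvature | Expanding a square, (1) |
| Grid limit | Wasserstein contraction, a coupling and Bramble–Hilbert | Limit of a finite sum, (6) |
| Sampling limit | Kolmogorov's strong law, Wasserstein convergence and contraction | Summable increments, (4) |

Compared with the route through Mourier's theorem, the proof removes both the scalar strong law and the passage from finite to infinite dimensions. Compared with Rajchman's method, it removes the subsequence and the separate estimate for the gaps. There is no truncation, maximal inequality or choice of basis.

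The proof applies unchanged in any separable Hilbert space with reconstruction maps satisfying $I_Tf\to f$. It depends on the inner product, so it does not address means modulo time warping. Those are studied by Chabassier et al. (2026) and in the later revision of Raykov et al. (2025). That revision also assumes uniform positivity. It places its general IPW theorem and the Hilbert case in a supplement, which is not covered by the comparison above.

## Appendix A: Necessity of uniform positivity

**Proposition A.** *Fix any law of $(X,V)$ for which $0<\pi_x(V)<1$ almost surely but Assumption 2 fails. There are bounded outcomes satisfying Assumption 1, and propensity estimators satisfying condition 4, such that for every convergent interpolant*

$$
\lim_{n\to\infty}\lim_{T\to\infty}\hat F_{x,n,T}=0\ne F(\eta_x)\qquad\text{almost surely.}
$$

*Proof.* Choose $c\in(0,1)$ with $q:=\mathbb P(\pi_x(V)>c)>0$, and a unit vector $e\in\mathcal F$. Set

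$$
Y=Y^{(0)}=Y^{(1)}=\mathbf 1\{\pi_x(V)>c\}\,e.
$$

Assumption 1 holds, and $F(\eta_x)=qe\ne0$.

Let $p_n=\min\{\pi_x(V_i):i\le n,\ X_i=x\}$, with $\min\emptyset=1$. Because Assumption 2 fails, for every $t>0$,

$$
\mathbb P(X=x,\ \pi_x(V)<t)=\mathbb E\big[\pi_x(V)\mathbf 1\{\pi_x(V)<t\}\big]>0.
$$

By independence, some unit almost surely falls in this event. Letting $t$ run through $1/2,1/3,\dots$ shows that $p_n\downarrow0$ almost surely. Define

$$
\hat\pi_{x,n}(v)=
\begin{cases}
\pi_x(v)/n^2,&\pi_x(v)\le p_n,\\
\pi_x(v),&\text{otherwise.}
\end{cases}
$$

Then $\delta_n\le p_n\to0$.

Once $p_n\le c$, a unit attaining the minimum has weight $n^2/p_n$, while every unit with a nonzero outcome has weight at most $1/p_n$. The first limit in (6) needs only nonnegative weights with positive sum, so it still holds. Its value satisfies

$$
\|\hat F_{x,n}\|\le\frac{n/p_n}{n^2/p_n}=\frac1n\longrightarrow0. \qquad\blacksquare
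$$

## Appendix B: Dense grids and convergent interpolants

Raykov et al. (2025) include the two end gaps in their definition of a convergent interpolant, but omit them from the display describing dense grids in their theorem. They must be included. On the grid $u_j=j/(2T)$ the interior gaps tend to zero, yet the zero curve and a nonzero smooth curve supported in $(1/2,1)$ produce identical data. No estimator is consistent for both of these deterministic outcomes.

With the end gaps included, convergent linear interpolants exist for every $k\ge1$, so Corollary 3 and Proposition A are not vacuous. The standard minimum norm interpolant is an example. Let $K_t\in\mathcal F$ represent evaluation at $t$, and let $I_T$ be the orthogonal projection onto the span of $K_{u_1},\dots,K_{u_T}$. Then $I_Tf$ depends only on the grid values of $f$ and reproduces them. The inequality $|f(s)-f(t)|\le|s-t|^{1/2}\|f\|$ gives $\|K_s-K_t\|\le|s-t|^{1/2}$, so $I_TK_t\to K_t$ for every $t$. The $K_t$ span a dense subspace and $\|I_T\|\le1$. Hence $I_Tf\to f$ for every $f\in\mathcal F$.
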